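# Turbulent Transport Noise Thermalizes in Logarithmic Time: Multiplicative Diffusions Beyond the Rank Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiplicative diffusion models noise their data by random rotations. Their convergence theory requires an ellipticity condition that fails for local sparse tensors and for the discretized fluid transport that inspired them. We remove this condition. When the noise has large effective rank, relaxation of eighth moments forces convergence of the whole law, in relative entropy and from every initial state, within logarithmic factors. The main application is the inviscid Kraichnan model on a grid of side $N$, in any space dimension $n\ge2$ and for every roughness exponent $0<\xi<2$. Its Fokker–Planck operator has a spectral gap of order one, uniformly in the resolution, and it reaches absolute equilibrium in time $\Theta(\log N)$. We also show that the sparse ring tensor used in practice mixes in time $\Theta(d^2\log d)$ in dimension $d$, whereas expander tensors with $O(d)$ entries mix in time $O(\log^2d)$.

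## 1 INTRODUCTION

Gruhlke, Resseguier & Talla (2026), hereafter GRT, build a generative model whose forward process conserves the norm of each data point. Heavy tails therefore pass from the data to the latent distribution. Sampling is justified once the forward process has made the direction uniform. GRT prove that this happens under a rank condition. Their local sparse tensor violates that condition, and so does finite-difference transport noise. They leave both cases open (Sections 7 and K of their paper).

For transport noise, this is also a question of statistical physics. Truncated ideal flows are expected to relax to an *absolute equilibrium*, in which all modes share the conserved energy (Lee, 1952; Cichowlas et al., 2005). How long does the full law take to get there, and does refining the grid slow it down? Our contributions are as follows.

**From moments to distributions:** Theorem 3.1.1 bounds the worst-case mixing time by quantities computed from finitely many linear moment equations. It assumes no ellipticity, symmetry or locality.

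**Thermalization of transport noise:** Theorem 3.2.1 determines the spectral gap and mixing time of the lattice Kraichnan model up to constants. The resolution-independent rate extends to the lattice Euler equation with this noise.

**Sparse tensors:** Theorem 3.3.1 treats every connected regular graph. It confirms the advantage of non-local tensors conjectured by GRT. It also shows that their local tensor converges exponentially, although they expected slower decay.

**Extreme events:** The bounds hold for every data distribution and control the initialization error relative to the tail probability at every threshold.

## 2 MULTIPLICATIVE FORWARD DIFFUSION

### 2.1 FORWARD SDE AND LATENT DISTRIBUTION

Let $V$ be a Euclidean space of dimension $d\ge16$, and let $\sigma$ be the uniform law on its unit sphere $\mathbb S$. Given skew-symmetric matrices $G^1,\dots,G^m$, the forward process is
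$$x_t=U_tx_0,\qquad dU_t=\sum_kG^kU_t\circ dB_t^k,\qquad U_0=I. \tag{2.1}$$
Write $P_t$ for its kernel on $\mathbb S$, and set
$$\Sigma(x)=\sum_kG^kx(G^kx)^\top,\qquad \|\mathbf G\|^2=\sum_k\|G^k\|_F^2,\qquad u\wedge v=uv^\top-vu^\top .$$
The rank condition of GRT requires $\operatorname{rank}\Sigma(x)=d-1$ on all of $\mathbb S$. We measure convergence by
$$h(t)=\sup_{x\in\mathbb S}\mathrm{KL}(P_t(x,\cdot)\,\|\,\sigma),\qquad t_{\rm mix}=\inf\{t:h(t)\le1/8\}.$$
For a data law $p_0$ on $V$, the latent law $p_\infty$ has the same distribution of norms and an independent uniform direction. Conditioning on the norm and using convexity gives $\mathrm{KL}(p_t\|p_\infty)\le h(t)$, with no assumption on $p_0$.

We use the logarithmic Sobolev inequality of the sphere and its consequence by Herbst's argument (Bakry et al., 2014, Chapter 5). For smooth densities $p$, laws $\nu$, and 1-Lipschitz functions $f$ with $\int f\,d\sigma=0$,
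$$2(d-1)\,\mathrm{KL}(p\sigma\|\sigma)\le\int\frac{|\nabla p|^2}{p}\,d\sigma,\qquad \mathrm{KL}(\nu\|\sigma)\ge\frac{d-1}2\Big(\int f\,d\nu\Big)^2. \tag{2.2}$$

Positive constants $c,C$ may change from line to line. They are universal, except in Section 3.2 and Appendix B, where they depend on $n$ and $\xi$.

### 2.2 MOMENT EQUATIONS

Let $T$ belong to an orthogonal representation of $SO(V)$, such as a tensor power of $V$. Skew-symmetric matrices act through the derived representation. Write $\overline T$ for the Haar average of $T$, and define the symmetric operator $\mathcal H$ by
$$\mathcal E(T)=\langle T,\mathcal HT\rangle=\tfrac12\sum_k\|G^kT\|^2 .$$
Itô's formula gives $\mathbb E[U_tT]=\mathbb E[U_t^{-1}T]=e^{-t\mathcal H}T$. On $L^2(\sigma)$, the operator $-\mathcal H$ is the Fokker–Planck operator. We denote its spectral gap by $\lambda_*$.

We also use symmetric matrix fields $A(x)$ that are quadratic in $x$, with
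$$(gA)(x)=gA(g^{-1}x)g^{-1},\qquad \langle A,A'\rangle=\frac1{d-1}\int\operatorname{tr}(AA')\,d\sigma .$$
This representation is a quotient of $V^{\otimes4}$.

## 3 CONVERGENCE WITHOUT THE RANK CONDITION

### 3.1 FROM MOMENTS TO DISTRIBUTIONS

The first assumption is that eighth moments relax at a rate $\gamma>0$:
$$\text{Moment gap:}\qquad \mathcal E(T)\ge\gamma\|T-\overline T\|^2\quad\text{for all }T\in V^{\otimes8}. \tag{B1}$$
Tensoring with the identity extends (B1) to lower even degrees, and hence to quadratic matrix fields.

The other assumptions concern any convenient part of the noise. Choose skew-symmetric matrices $F^j$ such that $A(x)=\sum_jF^jx(F^jx)^\top$ satisfies $\int\operatorname{tr}A\,d\sigma=d-1$. Then $\overline A(x)=|x|^2I-xx^\top$. Put $Z=A-\overline A$. For numbers $R\ge1$ and $\omega>0$, assume
$$\text{Effective rank:}\qquad \Sigma\succeq\frac\omega dA,\qquad \int\operatorname{tr}A^3\,d\sigma\le R(d-1), \tag{B2}$$
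$$\text{Correlation time:}\qquad \int_0^\infty\langle Z,e^{-t\mathcal H}Z\rangle\,dt\le\frac1\omega . \tag{B3}$$

**Theorem 3.1.1.** *Let B1–B3 hold with $\omega\ge R^2\gamma$, which can be arranged by decreasing $\gamma$. Set $D=d+\|\mathbf G\|^2/\gamma$ and, for a sufficiently large universal $C$,*
$$t_*=C\,\frac{\log D}{\gamma}\cdot\frac{\log D}{\log(\omega\gamma^{-1}\log D)} .$$
*Then $h(t)\le D^{-t/t_*}$ for all $t\ge t_*$, and $\lambda_*\ge(\log D)/t_*$.*

The proof is in Appendix A. A transported tangent vector can be almost reconstructed by averaging its images under $A(x_t)$ over time. For the score, those images are controlled by entropy dissipation, whose total is bounded through (2.2). Fisher information therefore contracts. When $\omega/\gamma$ is a power of $D$, each period of length $C\gamma^{-1}\log D$ gains a power of $D$, so a bounded number of periods suffices.

Taking $A$ proportional to $\Sigma$ gives a bound that needs only the moment gap.

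**Corollary 3.1.2.** *Let B1 hold, and put $R=(d-1)^2\int\operatorname{tr}\Sigma^3d\sigma\big/\big(\int\operatorname{tr}\Sigma\,d\sigma\big)^3$. Then*
$$t_{\rm mix}\le CR^{5/2}\gamma^{-1}\log^2\!\big(d+\|\mathbf G\|^2/\gamma\big).$$

*Proof.* Take $A=d(d-1)\Sigma/\|\mathbf G\|^2$. The trace of $\mathcal H$ on $V^{\otimes2}$ is $d\|\mathbf G\|^2\ge\gamma(d^2-1)$, so $\Sigma\succeq\gamma A/d$. Cauchy–Schwarz gives $\|Z\|^2\le\|A\|^2\le\sqrt R$. Thus B2 and B3 hold with $\omega=\gamma/\sqrt R$. Apply the theorem with $\gamma R^{-5/2}$ in place of $\gamma$, noting that $R\le d^6$. ∎

### 3.2 TRANSPORT NOISE

The model of Kraichnan (1968) advects a scalar by an incompressible Gaussian velocity that is white in time and has spatial spectrum $|k|^{-n-\xi}$. We discretize it on $\Lambda=\mathbb Z_N^n$, viewed as a grid in the unit torus.

Let $\hat a$ be the unit step in direction $a$. For $a<b$, the plaquette $p=(i,a,b)$ has successive corners $i_1=i$, $i_2=i+\hat a$, $i_3=i+\hat a+\hat b$ and $i_4=i+\hat b$. Circulation around it is generated by
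$$F^p=\sum_{r\in\mathbb Z_4}e_{i_r}\wedge e_{i_{r+1}}=(e_{i_1}-e_{i_3})\wedge(e_{i_2}-e_{i_4}).$$
For a stream function $\psi$, the matrix
$$G_{ab}(\psi)=\frac{N^2}2\sum_{i\in\Lambda}\psi(i)F^{(i,a,b)}$$
is the centered, energy-conserving discretization of $\partial_b\psi\,\partial_a-\partial_a\psi\,\partial_b$. The *lattice Kraichnan model* is (2.1) with the matrices
$$|k|^{-(n+2+\xi)/2}G_{ab}\big(\cos(2\pi k\cdot i/N)\big),\qquad |k|^{-(n+2+\xi)/2}G_{ab}\big(\sin(2\pi k\cdot i/N)\big), \tag{3.1}$$
for $a<b$ and $k\in\mathbb Z^n\cap(-N/2,N/2]^n\setminus\{0\}$.

These matrices annihilate the constant field and, for even $N$, the checkerboard field $(-1)^{i_1+\dots+i_n}$. Let $V\subset\mathbb R^\Lambda$ be the orthogonal complement of those one or two fields. The rank condition fails, since $\Sigma(x)$ has bounded rank whenever $x$ is supported on a bounded number of sites.

**Theorem 3.2.1.** *Let $n\ge2$ and $0<\xi<2$. For all sufficiently large $N$, the lattice Kraichnan model satisfies*
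$$c\le\lambda_*\le C,\qquad c\log N\le t_{\rm mix}\le C\log N .$$
*Moreover, $h(t)\ge\frac{d-1}2e^{-Ct}$ for all $t$, and $h(t)\le e^{-ct}$ for $t\ge C\log N$.*

The proof is in Appendix B. In physical terms, $O(\log N)$ turnover times of the largest eddies thermalize any field jointly in all of its roughly $N^n$ coordinates.

**Corollary 3.2.2.** *Add the nonlinear drift $G_{12}(\Psi x)x$ to this model, where $\Psi:V\to\mathbb R^\Lambda$ is linear and commutes with translations. Densities with respect to $\sigma$ then satisfy*
$$\|p_t-1\|_{L^2(\sigma)}\le e^{-ct}\|p_0-1\|_{L^2(\sigma)},$$
*with $c$ independent of $N$ and $\Psi$.*

*Proof.* The divergence of the drift is a translation-invariant linear form on $V$, hence zero. The drift is also tangent to spheres, so it is skew-adjoint in $L^2(\sigma)$. Therefore $\frac d{dt}\|p_t-1\|^2=-2\mathcal E(p_t)\le-2\lambda_*\|p_t-1\|^2$. ∎

For $n=2$ and $\Psi$ a discrete inverse Laplacian, this is an enstrophy-conserving scheme for the Euler equation with transport noise.

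### 3.3 SPARSE TENSORS

Take a connected simple $\Delta$-regular graph on $d$ vertices, and use one matrix $\Delta^{-1/2}e_i\wedge e_j$ per edge. Let $\lambda$ be the spectral gap of the rate-one random walk on the graph.

**Theorem 3.3.1.** *For every such graph,*
$$\frac{\log(d-1)}{2\lambda}\le t_{\rm mix}\le C\,\frac{\log d}{\lambda}\cdot\frac{\log d}{\log(\lambda^{-1}\log d)} .$$
*In particular, $t_{\rm mix}=\Theta_\varepsilon(\lambda^{-1}\log d)$ whenever $\lambda\le d^{-\varepsilon}$.*

The proof is in Appendix C. The cycle gives tensor (K.8) of GRT, up to a factor $\sqrt2$, so that tensor mixes in time $\Theta(d^2\log d)$. The two-dimensional pixel torus gives $\Theta(d\log d)$. A 3-regular expander gives $O(\log^2d/\log\log d)$ with only $3d$ nonzero entries.

### 3.4 EXTREME EVENTS

Let $K$ be a norm-preserving version of the conditional law of $x_0$ given $x_t$. The exact backward process started from the latent law generates $\hat p=p_\infty K$.

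**Corollary 3.4.1.** *For every data law $p_0$, every $r\ge0$ and every event $E\subset\{|x|>r\}$,*
$$|\hat p(E)-p_0(E)|\le\sqrt{h(t)/2}\;p_0(|x|>r).$$

*Proof.* The difference is $\int K(y,E)\,(p_\infty-p_t)(dy)$, and $K(y,E)=0$ for $|y|\le r$. Apply Pinsker's inequality on each sphere. ∎

## 4 RELATED WORKS

The convergence rate of GRT is proportional to an ellipticity constant, which vanishes for (3.1) and for the ring. For continuum transport noise, Gess & Yaroslavtsev (2021) and Luo et al. (2024) prove exponential mixing in negative Sobolev norms. Those estimates describe the loss of large-scale structure and do not identify the full law of a truncation. Flandoli & Luo (2020) study a scaling limit under the enstrophy measure. Agazzi et al. (2023) prove ergodicity of randomly split fluid models at fixed truncation. We know of no earlier resolution-independent rate to absolute equilibrium for a Kraichnan truncation.

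The diffusion of Section 3.3 is the Brownian momentum process (Giardinà et al., 2007). Kim & Sau (2024) compare the spectral gap of its energy process with that of the random walk. For related jump processes, mixing is understood for Kac's walk on the sphere (Pillai & Smith, 2017; Jain & Mizgerd, 2026). Bounds on general graphs are known for exclusion (Oliveira, 2013) and for the Kipnis–Marchioro–Presutti process (Chen et al., 2026). The last of these is the closest analogue of Theorem 3.3.1. Its proof relies on exact resampling along edges and a conditional product structure, neither of which we use.

Several ingredients are borrowed. Scores as conditional expectations go back to Blachman (1965), and the joint use of entropy and full Fisher information is central to hypocoercivity (Villani, 2009). The integral in B3 is the squared $H_{-1}$ norm of Kipnis & Varadhan (1986). Our regularization step follows Malliavin arguments such as those of Hairer & Mattingly (2006) and Pillai & Smith (2026), and it uses the group commutators of Hörmander (1967). Approximate orthogonality of invariant tensors is familiar from random circuits (Brandão et al., 2016).

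## 5 CONCLUSION AND DISCUSSION

The pointwise rank condition can be replaced by conditions on finitely many moments. For transport noise and for graphs with polynomially small gap, the resulting mixing bounds have the correct order.

Some limitations remain. The matching lower bounds are for relative entropy, while the upper bounds also hold in total variation. For expanders, a factor $\log d/\log\log d$ separates the two bounds. Appendix B uses the dispersion of centered differences and does not cover Fourier–Galerkin truncations. Finally, we bound physical time and initialization error. Score estimation and the numerical integration of the stiff model (3.1) are separate problems.

# Appendix

We use three standard facts about tensor representations of $SO(V)$.

- For skew-symmetric $Y$, we have $\|e^YT-T\|\le\|YT\|$.
- In an orthonormal basis, the Casimir operator gives $\sum_{i<j}\|(e_i\wedge e_j)T\|^2\ge(\dim V-1)\|T-\overline T\|^2$.
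- Invariant tensors of degree less than $\dim V$ are spanned by products of identity matrices placed on pairs of slots (Weyl, 1939). In particular, they are $O(V)$-invariant.

## A PROOF OF THEOREM 3.1.1

Rescale time so that $\gamma=1$. An orthogonal change of the Brownian motions lets us assume $m\le d^2$. Integrating traces in B2 gives $1\le\omega\le\|\mathbf G\|^2\le D$. For a large universal $C_0$, set
$$\tau=C_0\log D,\qquad \Theta=\omega\tau,\qquad M=\Theta^{3/4},\qquad \tilde A=\min(A,M),$$
where the minimum is taken on eigenvalues. Then $C_0R^2\le\Theta\le D^C$ and
$$\tilde A^2\preceq MA\preceq\frac{Md}\omega\Sigma . \tag{A.1}$$

### A.1 RECONSTRUCTION OF TANGENT VECTORS

**Lemma A.1.** *Let $x_0=x$, and put $\mathcal M=\frac2\tau\int_{\tau/2}^\tau U_s^\top\tilde A(x_s)U_s\,ds$. For orthonormal $x,v$,*
$$\mathbb E|v-\mathcal Mv|^2\le16\,\Theta^{-1/4}.$$

*Proof.* Put $v_s=U_sv$ and $y_s=U_s^\top Z(x_s)v_s=U_s^\top A(x_s)v_s-v$. The Markov property gives
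$$\mathbb E\langle y_s,y_{s+u}\rangle=\mathbb E\big\langle Z(x_s)v_s,(e^{-u\mathcal H}Z)(x_s)v_s\big\rangle .$$
The expression inside the right-hand expectation is a homogeneous polynomial of degree six in $(x_s,v_s)$. Likewise, $\langle v_s,A(x_s)^3v_s\rangle$ has degree eight. Their coefficient tensors have norm at most $d^C$, because $\sum_j\|F^j\|_F^2=d(d-1)$. By B1, their expectations are within $d^Ce^{-s}$ of their Haar averages. For $s\ge\tau/2$, this error is at most $1/\Theta$.

Under Haar measure, $v$ is uniform on the unit sphere of $x^\perp$. The first average is therefore $\langle Z,e^{-u\mathcal H}Z\rangle\ge0$, and the second is at most $R$. Using B3 and $(a-M)_+^2\le a^3/M$, we obtain
$$\mathbb E\Big|\frac2\tau\int_{\tau/2}^\tau y_s\,ds\Big|^2\le\frac5\Theta,\qquad \mathbb E|(A-\tilde A)(x_s)v_s|^2\le\frac{2R}M\le2\Theta^{-1/4}.$$
The triangle inequality in $L^2$ finishes the proof. ∎

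### A.2 CONTRACTION OF FISHER INFORMATION

**Lemma A.2.** *Let $x_0$ have a smooth positive density with respect to $\sigma$. Let $p_t$ be the density of $x_t$, and put $I_t=\int|\nabla p_t|^2/p_t\,d\sigma$. Then $I_\tau\le\Theta^{-1/5}I_0$.*

*Proof.* Let $m_t=\nabla\log p_t(x_t)$. Differentiating $p_t(y)=\mathbb E\,p_0(U_t^\top y)$ gives
$$m_t=\mathbb E[U_tm_0\mid x_t]. \tag{A.2}$$
Thus $w=U_\tau^\top m_\tau$ satisfies $\mathbb E|w|^2=I_\tau=\mathbb E\langle w,m_0\rangle$.

The vector $U_sw$ is a function of $x_s$ and of the increment $U_\tau U_s^\top$. That increment is independent of $(x_s,U_sm_0)$. We may therefore use (A.2) to replace $U_sm_0$ by $m_s$ in $\mathbb E\langle w,\mathcal Mm_0\rangle$, which yields
$$I_\tau=\mathbb E\langle w,m_0-\mathcal Mm_0\rangle+\frac2\tau\int_{\tau/2}^\tau\mathbb E\langle U_sw,\tilde A(x_s)m_s\rangle\,ds .$$
By Cauchy–Schwarz, Lemma A.1 and (A.1),
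$$\sqrt{I_\tau}\le4\Theta^{-1/8}\sqrt{I_0}+\Big(\frac{2Md}\Theta\int_0^\tau\mathbb E\langle m_s,\Sigma(x_s)m_s\rangle\,ds\Big)^{1/2}.$$
The integrand equals $-2\frac d{ds}\mathrm{KL}(p_s\sigma\|\sigma)$. By (2.2), its integral is at most $I_0/(d-1)$. Hence $I_\tau\le36\,\Theta^{-1/4}I_0$, which suffices when $C_0$ is large. ∎

### A.3 SINGULAR INITIAL DATA

Put $J=\lceil25\log D/\log\Theta\rceil$ and $t_0=J\tau$, so that $\Theta^{-J/5}\le D^{-5}$ and $M^J\le D^C$.

**Lemma A.3.** *For $x,y\in\mathbb S$,*
$$\|P_{t_0}(x,\cdot)-P_{t_0}(y,\cdot)\|_{TV}\le D^C|x-y|+D^{-3}.$$

*Proof.* Start from $x$. Define $\mathcal J:L^2([0,t_0];\mathbb R^m)\to x^\perp$ and $\mathcal C$ by
$$\mathcal Ju=\sum_k\int_0^{t_0}U_s^\top G^kU_sx\,u_k(s)\,ds,\qquad \mathcal C=\mathcal J\mathcal J^*+xx^\top .$$
Thus $\mathcal J\mathcal J^*=\int_0^{t_0}U_s^\top\Sigma(x_s)U_s\,ds$.

*Nondegeneracy.* Define $\mathcal M_j$ like $\mathcal M$, but on the interval $[(j-\frac12)\tau,j\tau]$. These matrices preserve $x^\perp$. On that space, let $W=(I-\mathcal M_J)\cdots(I-\mathcal M_1)$. Lemma A.1 and the Markov property give $\mathbb E\|W\|_F^2\le D^{-4}$. So $\|W\|\le1/2$ with probability at least $1-D^{-3}$.

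On that event, every unit $v\perp x$ satisfies
$$\tfrac12\le|v-Wv|=\Big|\sum_j(I-\mathcal M_J)\cdots(I-\mathcal M_{j+1})\mathcal M_jv\Big|\le JM^J\max_j|\mathcal M_jv| .$$
By (A.1), $|\mathcal M_jv|^2\le2d\langle v,\mathcal Cv\rangle$. Consequently, $\operatorname{tr}\mathcal C^{-1}\le D^{C_1}$ on this event, for a universal $C_1$.

*Integration by parts.* Take a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Put $\chi=\chi_0(D^{-C_1}\operatorname{tr}\mathcal C^{-1})$, so that $\mathbb E(1-\chi)\le D^{-3}$.

The Malliavin derivative is $\mathsf D_s^kU_r=U_rU_s^\top G^kU_s$ for $s\le r$. In particular, $\mathsf Dx_{t_0}=U_{t_0}\mathcal J$. For a unit $v\perp x$, the process $u=\chi\mathcal J^*\mathcal C^{-1}v$ satisfies $\mathcal Ju=\chi v$. For smooth $f:\mathbb S\to[0,1]$, differentiation in the initial point therefore gives
$$\partial_v\mathbb E[\chi f(x_{t_0})]=\mathbb E\big[f(x_{t_0})(\mathsf D^*u+\partial_v\chi)\big].$$
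Here $\mathbb E(\mathsf D^*u)^2\le\mathbb E\|u\|^2+\mathbb E\|\mathsf Du\|^2$ (Nualart, 2006, Section 1.3).

Since $U_s$ is orthogonal, the Hilbert–Schmidt norms of $\mathcal J$, $\mathsf D\mathcal J$ and $\partial_v\mathcal J$ are deterministically at most $D^C$. So are $\chi$, $\chi\mathcal C^{-1}$ and their derivatives with respect to $\mathcal C$. Thus $x\mapsto\mathbb E[\chi f(x_{t_0})]$ is $D^C$-Lipschitz. Subtracting it from $P_{t_0}f(x)$ leaves a number in $[0,D^{-3}]$. ∎

To pass from total variation to entropy, we need a rough bound at a fixed time.

**Lemma A.4.** *We have $h(1)\le D^C$.*

*Proof.* *Quantitative bracket generation.* Let $Q=\sum_kG^k\otimes G^k$, and let $X\in\mathfrak{so}(V)$ have unit Frobenius norm. The adjoint representation is irreducible, so $\langle\overline Q,X\otimes X\rangle\ge2D^{-2}$. As $\|Q\|\le D$, B1 gives
$$\langle e^{-t\mathcal H}Q,X\otimes X\rangle\ge D^{-2}\qquad\text{at }t=3\log D.$$
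On this space $\|\mathcal H\|\le8D$. Truncating the exponential series at order $D^C$ therefore preserves half of this lower bound.

The truncated series is a combination of tensors $Y\otimes Y'$, where $Y,Y'$ are iterated brackets of the $G^k$ of length at most $D^C$. The absolute values of its coefficients sum to at most $me^{2mt}$. Thus some such bracket has $|\langle Y,X\rangle|\ge e^{-D^C}$. Since $X$ was arbitrary, the convex hull of the brackets $\pm Y$ contains a ball of radius $e^{-D^C}$.

*High frequencies.* Let $f$ be a spherical harmonic of degree $\ell$ and unit norm. The identity $\sum_{i<j}\|(e_i\wedge e_j)f\|^2=\ell(\ell+d-2)$ now yields a bracket $Y$, of length $j\le D^C$, with $\|Yf\|\ge\ell e^{-D^C}$.

The corresponding iterated group commutator $w(s)$ is a product of at most $4^j$ factors $e^{\pm sG^k}$, and $w(s)=I+s^jY+O(s^{j+1})$. It is entire in $s$ and has norm at most $e$ for $|s|\le\rho:=4^{-j}/D$. Suppose $\ell\ge2^j$ and take $s=\rho\ell^{-1/j}$. Cauchy's estimates give
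$$\|s^jY\|\le e/\ell,\qquad \|w(s)-e^{s^jY}\|\le C\ell^{-1-1/j}.$$
Harmonics of degree $\ell$ form a subrepresentation of $V^{\otimes\ell}$. On them, $s^jY$ has norm at most $e<\pi$, and $\|gf-g'f\|\le\ell\|g-g'\|$. Hence
$$\tfrac2\pi s^j\|Yf\|\le\|e^{s^jY}f-f\|\le4^js\sqrt{2\mathcal E(f)}+C\ell^{-1/j}.$$
It follows that $1+\sqrt{\mathcal E(f)}\ge\ell^{1/j}e^{-D^C}$.

Let $\mu_\ell$ be the least eigenvalue of $\mathcal H$ in degree $\ell$. We have shown that $\mu_\ell\ge2d\log(\ell+1)$ once $\log\ell\ge D^C$. The reproducing kernel in degree $\ell$ has squared norm equal to the dimension of that space, which is at most $(\ell+1)^d$. The harmonic expansion of $P_1(x,\cdot)$ therefore converges to a density bounded by $\sum_\ell(\ell+1)^de^{-\mu_\ell}\le e^{D^C}$. ∎

### A.4 END OF THE PROOF

Let $\nu_x$ have density proportional to $e^{\kappa\langle x,\cdot\rangle}$. Its Fisher information is at most $\kappa^2$, and its mean distance to $x$ is $O(\sqrt{d/\kappa})$. If $\kappa$ is a sufficiently large power of $D$, Lemma A.3 gives
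$$\|P_t(x,\cdot)-\nu_xP_t\|_{TV}\le2D^{-3}\qquad(t\ge t_0).$$
By Lemma A.2, each period $t_0$ divides Fisher information by at least $D^5$. By (2.2) and Pinsker's inequality, $\|\nu_xP_{t_1}-\sigma\|_{TV}\le D^{-3}$ for some $t_1=Ct_0$. Therefore
$$\sup_{x,y}\|P_{t_1}(x,\cdot)-P_{t_1}(y,\cdot)\|_{TV}\le1/D. \tag{A.3}$$
A Markov kernel contracts relative entropy by at least its total variation contraction coefficient (Del Moral et al., 2003). Lemma A.4 thus gives $h(1+jt_1)\le D^{C-j}$ for all integers $j\ge0$. Since $h$ is nonincreasing and $1\le t_1\le C\log^2D/\log(\omega\log D)$, the bound on $h$ follows.

Finally, (A.3) shows that $P_{t_1}$ divides oscillations by at least $D$. Applying this to a basis of polynomial eigenfunctions gives $\lambda_*\ge(\log D)/t_1$. ∎

## B PROOF OF THEOREM 3.2.1

Since $\sum_iF^{(i,a,b)}=0$, Parseval's identity applied to (3.1) gives
$$\mathcal E(T)\ge cN^{2-\xi}\sum_p\|F^pT\|^2,\qquad \Sigma(x)\succeq cN^{2-\xi}\sum_pF^px(F^px)^\top. \tag{B.1}$$
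Let $\delta_ax(i)=\frac12(x(i+\hat a)-x(i-\hat a))$. For $a\ne b$, the shear
$$Y_{ab\theta}=N\sin(2\pi i_b/N+\theta)\,\delta_a$$
is a combination, with bounded coefficients, of two matrices in (3.1) with $k=\hat b$. Hence
$$\|e^{sY_{ab\theta}}T-T\|\le C|s|\sqrt{\mathcal E(T)}. \tag{B.2}$$

### B.1 LOCAL EQUILIBRIUM

Partition $\{0,\dots,N-1\}^n$ into boxes $\mathcal B$ whose sides have between $K$ and $2K$ sites, where $4\le K\le N/3$. The parity of a site is that of its coordinate sum.

Let $V_{\mathcal B}$ consist of the fields supported in $\mathcal B$ that sum to zero on each parity class. Plaquette diagonals connect each class, so their difference vectors span $V_{\mathcal B}$. Write $d_{\mathcal B}=|\mathcal B|-2$ for its dimension and $\Pi_{\mathcal B}$ for its projector. Let $E_{\mathcal B}$ denote averaging over $SO(V_{\mathcal B})$, and put $E=\prod_{\mathcal B}E_{\mathcal B}$.

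**Lemma B.1.** *For $T\in V^{\otimes8}$, and hence also for quadratic matrix fields,*
$$\|T-ET\|^2\le K^CN^{\xi-2}\mathcal E(T).$$

*Proof.* *A cube $\mathcal B_0$ of side four.* Let $\mathfrak h$ be the Lie algebra generated by its plaquettes. Each $F^p$ generates the rotations of a plane $L_p$.

Suppose that $\mathfrak{so}(W)\subset\mathfrak h$, that $W\not\perp L_p$, and that some nonzero $w\in W$ is orthogonal to $L_p$. The space $\{z:w\wedge z\in\mathfrak h\}$ contains $W$. It is invariant under $F^p$, because $[F^p,w\wedge z]=w\wedge F^pz$. It therefore contains $L_p$. Taking brackets of the elements $w\wedge z$ gives $\mathfrak{so}(W+L_p)\subset\mathfrak h$.

Apply this first to two coplanar plaquettes sharing exactly one corner. This produces a space $W$ of dimension four, after which a suitable $w$ always exists. Plaquettes sharing an edge have non-orthogonal planes, so all plaquettes can be added successively. Thus $\mathfrak h=\mathfrak{so}(V_{\mathcal B_0})$.

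As a representation of this algebra, $V^{\otimes8}$ is a sum of copies of $V_{\mathcal B_0}^{\otimes j}$ with $j\le8$. These spaces do not depend on $N$, so
$$\|T-E_{\mathcal B_0}T\|^2\le C\sum_{p\subset\mathcal B_0}\|F^pT\|^2. \tag{B.3}$$

*A general box.* Put $\varepsilon^2=\sum_{p\subset\mathcal B}\|F^pT\|^2$. Transposing the ends of a plaquette diagonal is a reflection in some $O(V_{\mathcal B_0})$ with $\mathcal B_0\subset\mathcal B$. It fixes $E_{\mathcal B_0}T$, since $\dim V_{\mathcal B_0}>8$, and so moves $T$ by at most $C\varepsilon$. Every parity-preserving permutation $g$ of $\mathcal B$ is a product of at most $|\mathcal B|^2$ such transpositions. Thus $\|gT-T\|\le K^C\varepsilon$.

Consider $Y=(e_i-e_j)\wedge(e_k-e_l)$, where each difference joins sites of $\mathcal B$ of equal parity. Choose $g$ that moves all these sites into one cube $\mathcal B_0\subset\mathcal B$. Then $gYg^{-1}$ annihilates $E_{\mathcal B_0}T$, and
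$$\|YT\|=\|gYg^{-1}(gT-E_{\mathcal B_0}T)\|\le K^C\varepsilon .$$
Every unit vector of $V_{\mathcal B}$ is a combination of such differences whose coefficients have total absolute value at most $|\mathcal B|$. The Casimir bound gives $\|T-E_{\mathcal B}T\|^2\le K^C\varepsilon^2$. Sum over the commuting projections $E_{\mathcal B}$ and use (B.1). ∎

### B.2 DISPERSION BY SHEARS

For real $z$, define a probability measure on $\mathbb Z_N$ by
$$\mu_z(u)=\Big|\frac1N\sum_{j\in\mathbb Z_N}e^{\mathrm iz\sin(2\pi j/N)-2\pi\mathrm iju/N}\Big|^2 .$$
Write $\hat\mu_z$ for its characteristic function.

**Lemma B.2.** *For large $N$, the following hold.*

1. *If $N/32\le|z|\le N/16$ and $q\ne0$ in $\mathbb Z_N$, then $|\hat\mu_z(q)|\le1-c$.*
2. *If $1\le r\le N/4$, every arc of at most $r$ points has $\mu_z$-mass at most $C\big(r/N+\sqrt{r/|z|}+|z|/(rN)\big)$.*

*Proof.* With $y=2z\sin(\pi q/N)$, Parseval's identity gives
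$$\hat\mu_z(q)=\frac1N\sum_j e^{\mathrm iy\cos(2\pi j/N+\pi q/N)} .$$
This is a Riemann sum for the Bessel function $J_0(y)$, and its integrand has total variation $4|y|$. Hence
$$|\hat\mu_z(q)|\le|J_0(y)|+4|y|/N. \tag{B.4}$$
Recall that $|J_0(y)|<1$ and $|J_0(y)|\le|y|^{-1/2}$ for $y\ne0$.

In part 1, $1/8\le|y|\le N/8$. For $|y|\ge16$, the bound (B.4) is at most $3/4$. For $|y|\le16$, use compactness and take $N$ large.

For part 2, put $q_0=\lfloor N/(2r)\rfloor$ and choose $u_0$ in the arc. The Fejér kernel $|q_0^{-1}\sum_{0\le q<q_0}e^{2\pi\mathrm iq(u-u_0)/N}|^2$ is at least $4/\pi^2$ on the arc. The mass is therefore at most $Cq_0^{-1}\sum_{0\le q<q_0}|\hat\mu_z(q)|$. In this range, $4|z|q/N\le|y|\le\pi|z|/r$. Summing (B.4) proves the claim. ∎

### B.3 A MOMENT GAP INDEPENDENT OF THE RESOLUTION

**Proposition B.3.** *For all large $N$, B1 holds with $\gamma=c$.*

*Proof.* Otherwise, along a sequence $N\to\infty$, there are unit tensors $T\in V^{\otimes8}$ with $\overline T=0$ and $\mathcal E(T)\to0$. Take $K=\lfloor\log N\rfloor$. Lemma B.1 gives $\|T-ET\|\to0$. We work in tensor powers of $\mathbb R^\Lambda$, and a superscript $(j)$ denotes action in slot $j$.

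*Step 1: the tensor has no coarse component.* Let $\Pi=\sum_{\mathcal B}\Pi_{\mathcal B}$. We show that $\|(I-\Pi)^{(j)}T\|\to0$.

A unit field in the range of $I-\Pi$ is constant on each parity class of each box. Translation by $\hat a\pm\hat b$ changes it by at most $CK^{-1/2}$. The symbols of these translations all equal $1$ only at the frequencies $\kappa^*=0$ and $\kappa^*=(\pi,\dots,\pi)$. For fixed $\rho\le1/10$, the Fourier mass of such a field at distance greater than $\rho$ from both points is therefore $O_\rho(1/K)$.

The two frequencies themselves do not occur in $V$. It remains to bound the mass of $T$ in the $2n$ cones
$$\{\kappa:\ 0<|\kappa-\kappa^*|_\infty=|\kappa_a-\kappa_a^*|\le\rho\}.$$
Let $\Gamma$ be the Fourier projector onto one cone. Choose $b\ne a$ and put $g=e^{sY_{ab\theta}}$, with $s>0$.

This operator preserves every frequency coordinate except $\kappa_b$. With the others fixed, it multiplies by $e^{\mathrm iz\sin(2\pi i_b/N+\theta)}$, where $z=sN\sin\kappa_a$. A nonempty section of the cone is an arc of at most $r=N|\kappa_a-\kappa_a^*|$ points. Here $\pi\le r\le\rho N$ and $sr/2\le|z|\le sr$.

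Averaging over $\theta\in(2\pi/N)\mathbb Z_N$ amounts to conjugating by translations. It turns $g^{-1}\Gamma g$ into a Fourier multiplier whose nonzero entries are $\mu_z$-masses of such arcs. Use $\|\Gamma^{(j)}T\|\le\|gT-T\|+\|\Gamma^{(j)}gT\|$, then (B.2) and Lemma B.2, to obtain
$$\|\Gamma^{(j)}T\|^2\le C\big(s^2\mathcal E(T)+\rho+s^{-1/2}+s/N\big).$$
Let $N\to\infty$, then $s\to\infty$, and finally $\rho\to0$. This proves the claim.

*Step 2: reduction to a single pairing.* The tensor $T'=\Pi^{\otimes8}ET$ is within $o(1)$ of $T$. Let $\mathcal D=\operatorname{span}\{\Pi_{\mathcal B}\}$, with the Frobenius norm. Weyl's theorem, applied in each box, gives
$$T'=\sum_\pi\iota_\pi\Phi_\pi,\qquad \Phi_\pi\in\mathcal D^{\otimes4}.$$
The sum runs over the 105 pairings of eight slots, and the isometry $\iota_\pi$ places four matrices on the pairs of $\pi$.

Set $d_0=\min d_{\mathcal B}$. For $\pi\ne\pi'$ and any orthogonal $g$, we claim that
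$$|\langle\iota_\pi\Phi,g\,\iota_{\pi'}\Phi'\rangle|\le d_0^{-1/2}\|\Phi\|\|\Phi'\|. \tag{B.5}$$
Relabel the slots so that $\{1,2\}\in\pi$ and $\{2,3\}\in\pi'$. Let $P$ project slots $2,3$ onto $g\mathcal Dg^{-1}$, so that $P$ fixes $g\,\iota_{\pi'}\Phi'$. If $e$ is a unit vector in slot 2 and $\phi$ is a tensor in slots $3,\dots,8$, then
$$\|P(e\otimes\phi)\|^2\le\sum_{\mathcal B}d_{\mathcal B}^{-1}|g\Pi_{\mathcal B}g^{-1}e|^2\|\phi\|^2\le\|\phi\|^2/d_0 .$$
In an orthonormal basis adapted to the boxes, $\iota_\pi\Phi=\sum_ee\otimes e\otimes\phi_e$. The summands remain orthogonal after applying $P$, because their first slots are orthogonal. This proves (B.5).

Now take $g=e^{Y_{ab\theta}/16}$. By (B.2) and (B.5),
$$\sum_\pi\|\Phi_\pi\|^2=1+o(1),\qquad \sum_\pi\langle g\Phi_\pi,\Phi_\pi\rangle=1+o(1).$$
Each term of the second sum is at most the corresponding term of the first. Hence $\langle g\Phi_\pi,\Phi_\pi\rangle=\|\Phi_\pi\|^2+o(1)$ for every $\pi$.

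*Step 3: each pairing is spatially constant.* Replace each $\Pi_{\mathcal B}$ by the diagonal indicator matrix of $\mathcal B$. The differences are mutually orthogonal projectors of rank two, so $\Phi_\pi$ changes by $o(1)$. The resulting tensor of diagonal matrices is a function $f\in\ell^2(\Lambda^4)$.

Let $S_g(i,j)=g_{ij}^2$, which is doubly stochastic. Then
$$\langle S_g^{\otimes4}f,f\rangle=\langle gf,f\rangle=\|f\|^2+o(1).$$
Since $S_g$ is a contraction, $\|f\|^2-\|S_g^{(j)}f\|^2=o(1)$ for each of the four variables.

On each lattice line in direction $a$, the matrix $S_g$ is the random walk with step law $\mu_z$, where $z=\frac N{16}\sin(2\pi i_b/N+\theta)$. On every line, one of the choices $\theta=0,\pi/2$ gives $|z|\ge N/32$. Lemma B.2 then shows that $f$ is within $o(1)$ of its average in direction $a$ of variable $j$.

This holds for all $a$ and $j$, so $f$ is within $o(1)$ of a constant. Constants correspond to multiples of $I^{\otimes4}$. Thus $T$ is within $o(1)$ of an invariant tensor, contradicting $\|T\|=1$ and $\overline T=0$. ∎

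### B.4 EFFECTIVE RANK AND CORRELATION TIME

Take $A=\alpha\sum_pF^px(F^px)^\top$, normalized as in Section 3.1. Since $\int|F^px|^2d\sigma=8/d$, we have $\alpha\asymp d$. By (B.1), $\Sigma\succeq cN^{2-\xi}A/d$. For any set $\mathcal P$ of plaquettes, locality gives
$$\alpha\sum_{p\in\mathcal P}F^px(F^px)^\top\preceq Cd\,\operatorname{diag}\Big(\sum_{p\in\mathcal P,\ p\ni i}\ \sum_{j\in p}x_j^2\Big)_i. \tag{B.6}$$
Together with $\int x_j^6\,d\sigma\le15/d^3$, this gives $R\le C$.

We next show that $\|EZ\|^2\le C/K$. The plaquettes not contained in a box touch $O(d/K)$ sites. By (B.6), their contribution has squared norm $O(1/K)$. Averaging the plaquettes inside $\mathcal B$ gives
$$c_{\mathcal B}\big(|x_{\mathcal B}|^2\Pi_{\mathcal B}-x_{\mathcal B}x_{\mathcal B}^\top\big),\qquad x_{\mathcal B}=\Pi_{\mathcal B}x .$$
Comparing integrated traces shows that $c_{\mathcal B}=(d/d_{\mathcal B})(1+O(1/K))$. On $\mathbb S$, the rest of $EZ$ is therefore
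$$\sum_{\mathcal B}(c_{\mathcal B}|x_{\mathcal B}|^2-1)\Pi_{\mathcal B}-\sum_{\mathcal B}c_{\mathcal B}x_{\mathcal B}x_{\mathcal B}^\top-(I-\Pi)+xx^\top .$$
The variable $|x_{\mathcal B}|^2$ has mean $d_{\mathcal B}/d$ and variance at most $2d_{\mathcal B}/d^2$. Also, $\operatorname{rank}(I-\Pi)=O(d/K^n)$. Each of the four terms thus has squared norm $O(K^{-2})$, which proves the bound on $EZ$.

For $T=\mathcal H^{-1}Z$, Lemma B.1 and Proposition B.3 now yield
$$\mathcal E(T)=\langle Z,T-ET\rangle+\langle EZ,T\rangle\le C\big(K^CN^{\xi-2}+K^{-1}\big)^{1/2}\sqrt{\mathcal E(T)} .$$
The integral in B3 equals $\mathcal E(T)$. Choosing $K$ to be a small power of $N$ shows that B2 and B3 hold with $\omega=N^c$.

### B.5 END OF THE PROOF

We have $\gamma=c$, $R\le C$, $\omega=N^c$ and $N\le D\le N^C$. Theorem 3.1.1 gives $\lambda_*\ge c$, and $h(t)\le e^{-ct}$ for $t\ge C\log N$.

For the converse, let $\phi\in V$ be the unit vector proportional to $\cos(2\pi i_1/N)$. On $V$, the operator $\mathcal H$ is real, symmetric and translation invariant, so $\phi$ is an eigenvector.

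For a Fourier mode $\psi$ of frequency $k$, the matrix $G_{ab}(\psi)$ has zero row sums and only nearest-neighbor entries, of size $O(N|k|)$. Hence $|G_{ab}(\psi)\phi|\le C|k|$. The eigenvalue is therefore at most $C\sum_k|k|^{-n-\xi}\le C$, which gives $\lambda_*\le C$. Finally, start from $\phi$ and apply (2.2) to $f(x)=\langle\phi,x\rangle$. This yields $h(t)\ge\frac{d-1}2e^{-Ct}$. ∎

## C PROOF OF THEOREM 3.3.1

Let $w_{ij}=\Delta^{-1}\mathbf 1_{i\sim j}$, and write $E_{ij}=e_i\wedge e_j$ and $q_t=e^{t(w-I)}$. We use three known results.

- The interchange process has spectral gap $\lambda$ (Caputo et al., 2010). Hence, in every orthogonal representation of the symmetric group, $\frac12\sum_{i<j}w_{ij}\|(ij)T-T\|^2\ge\lambda\|T-T'\|^2$, where $T'$ is the permutation average.
- The expectation of a symmetric positive semidefinite kernel at two exclusion particles is at most its expectation at two independent walkers with the same starting sites (Liggett, 1985, Proposition VIII.1.7).
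- Connected regular graphs satisfy $\lambda\ge c/d^2$ and $\max_{i,j}q_t(i,j)\le C(t^{-1/2}+d^{-1})$ (Aldous & Fill, 2002, Chapter 6).

*Moment gap.* The operator $\mathcal H$ commutes with coordinate sign changes. We may thus treat separately the tensors for which the set $O$ of indices occurring an odd number of times is fixed.

If $O\ne\emptyset$, each edge leaving $O$ satisfies $e^{\pi E_{ij}}T=-T$, so $\|E_{ij}T\|\ge\frac2\pi\|T\|$. Since $|O|\le8\le d/2$, these edges have total weight at least $\lambda/2$. Thus $\mathcal E(T)\ge c\lambda\|T\|^2$.

If $O=\emptyset$, then $e^{\pi E_{ij}/2}$ acts as the transposition $(ij)$. It follows that $\mathcal E(T)\ge c\lambda\|T-T'\|^2$. All the norms $\|E_{ij}T'\|$ are equal, so the Casimir bound gives $\mathcal E(T')\ge\frac12\|T'-\overline T\|^2$. Moreover, $\sum_k(G^k)^\top G^k=I$ implies $\|\mathcal H\|\le32$ on $V^{\otimes8}$. Consequently,
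$$\|T-\overline T\|^2\le\|T-T'\|^2+2\mathcal E(T')\le129\|T-T'\|^2+4\mathcal E(T).$$
So B1 holds with $\gamma=c\lambda$.

*Effective rank.* Take $A=(d-1)\Sigma$. From $\Sigma(x)\preceq2\operatorname{diag}\big(\sum_jw_{ij}x_j^2\big)_i$, we obtain B2 with $R=120$ and any $\omega\le1$.

*Correlation time.* The operator $\frac12E_{ab}^2$ sends $E_{aj}\otimes E_{aj}$ to $E_{bj}\otimes E_{bj}-E_{aj}\otimes E_{aj}$ when $j\notin\{a,b\}$. It annihilates $E_{ij}\otimes E_{ij}$ when the two pairs are equal or disjoint. Therefore
$$(e^{-t\mathcal H}A)(x)=(d-1)\sum_{i<j}w_{ij}(t)\,E_{ij}x(E_{ij}x)^\top,\qquad w_{ij}(t)=\mathbb E\,w_{\pi_t(i)\pi_t(j)},$$
where $\pi_t$ is the interchange process. The rows of $w(t)$ sum to one. Computing fourth moments on the sphere gives
$$\|e^{-t\mathcal H}Z\|^2=\frac{3(d-1)}{d(d+2)}\sum_{i\ne j}\Big(w_{ij}(t)-\frac1{d-1}\Big)^2\le3\max_{i\ne j}w_{ij}(t).$$
Liggett's inequality, applied to $w+I$, bounds this maximum by $2\max q_{2t}$. Using B1 over half of the time interval, we get
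$$\int_0^\infty\langle Z,e^{-t\mathcal H}Z\rangle\,dt\le C\int_0^\infty e^{-c\lambda t}(t^{-1/2}+d^{-1})\,dt\le C\lambda^{-1/2}.$$
Thus B3 holds with $\omega=c\sqrt\lambda$. Decrease the constant in $\gamma=c\lambda$ until $\omega/\gamma\ge\max(R^2,\lambda^{-1/2})$. Since $\|\mathbf G\|^2=d$, we have $D\le Cd^3$, and Theorem 3.1.1 gives the upper bound.

*Lower bound.* Choose $\phi$ with $(I-w)\phi=\lambda\phi$ and $\phi_i=\|\phi\|_\infty=1$ at some vertex $i$. The function $f(x)=\sum_j\phi_jx_j^2$ is centered and 2-Lipschitz, and $P_tf=e^{-\lambda t}f$. Starting from $e_i$, inequality (2.2) gives $h(t)\ge\frac{d-1}8e^{-2\lambda t}$. Hence $t_{\rm mix}\ge\log(d-1)/(2\lambda)$. ∎
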